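\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=0.9in]{geometry}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\bbA}{\mathbf{A}}
\newcommand{\bbQ}{\mathbf{Q}}
\newcommand{\bbJ}{\mathbf{J}}
\newcommand{\bbR}{\mathbf{R}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\tG}{\mathsf{G}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\interior}{\mathsf{int}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\parabold}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Moderation, Extremism and Dimension:\\ Exceptional Trajectories of Multiplicative Weights in Zero-Sum Games}
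\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheung and Piliouras showed that Multiplicative Weights Updates (MWU) with a small step-size is \emph{extremist} in generic zero-sum games: from a dense set of starting points, it comes close to a pure strategy profile. We show that the exceptions can form a set of codimension two, even when the equilibrium is unique and fully mixed, and that perturbing the game does not remove them.

For every $n\ge3$ we construct an open set of $n\times n$ zero-sum games, each with a unique and fully mixed equilibrium, that satisfy the hypotheses of the extremism theorem. Each of these games has a $\delta>0$ for which the following hold.
\begin{enumerate}
\item Moderation: for all sufficiently small step-sizes and every $2\le k<n$, there are non-equilibrium trajectories along which, in every round, each player gives probability at least $\delta$ to at least $k$ strategies.
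\item Dimension: the starting points of these trajectories form a set of Hausdorff dimension exactly $2(n-k)$, in a space of dimension $2(n-1)$.
\end{enumerate}
The dimension is the largest possible for a generic $n\times n$ game. Both statements also hold for Rock-Paper-Scissors, with $k=2$ and every step-size in $(0,1]$.
\end{abstract}

\section{Introduction}

When both players of a zero-sum game use Multiplicative Weights Updates (MWU) with a fixed step-size, their day-to-day play moves away from equilibrium. If the equilibrium is unique and fully mixed, then \emph{every} other starting point leads to the boundary of the strategy space~\cite{BP18,Che18}. Cheung and Piliouras used volume analysis~\cite{CP19} to say where on the boundary play goes. Their \emph{extremism theorem}~\cite[Theorem 9]{CP20} assumes that
\begin{itemize}
\item[(A)] no $2\times2$ submatrix of the payoff matrix has the form $(a_j+b_k)$, and
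\item[(B)] no row and no column contains two equal entries.
\end{itemize}
For a small threshold $\delta$ and a step-size that is small in terms of $\delta$, it gives a \emph{dense set} of starting points from which play reaches a profile where each player has probability at least $1-\delta$ on one strategy.

The second result has the stronger conclusion but covers fewer starting points, and one may suspect that this is only a limitation of volume arguments. The equilibrium is repelling, and in a generic game so is the fully mixed equilibrium of each subgame, within its own face. Randomized dynamics point the same way. MWU with sampled actions concentrates on pure profiles when the payoffs are distinct and the step-size is small~\cite{BNP21}, and under noisy regularized learning every player comes close to a pure strategy~\cite{CLM25}. The easy deterministic exceptions come from an equilibrium that is not fully mixed, or from a symmetry of the game. In a generic game with a fully mixed equilibrium, must every other trajectory become extreme? If not, how many trajectories are exceptional, and how mixed can they stay?

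\parabold{Contributions and Roadmap.}
We answer the first question negatively, and we determine the worst case for the second. Call a trajectory \emph{$(k,\delta)$-moderate} if in every round each player has at least $k$ strategies of probability at least $\delta$. Our main result (Theorem~\ref{thm:main}) concerns all games near an $n\times n$ version of Rock-Paper-Scissors. For small step-sizes and each $2\le k<n$, it constructs $(k,\delta)$-moderate trajectories whose starting points have Hausdorff dimension at least $2(n-k)$. Theorem~\ref{thm:upper} shows that no generic game has more. Figure~\ref{fig:main} places these results next to the earlier ones.

\begin{figure}[htp]
\centering
\begin{tabular}{|l|l|l|}
\hline
Starting points & Behavior of MWU & Source\\
\hline
all but the equilibrium & approaches the boundary & \cite{BP18,Che18}\\
a dense set & comes close to a pure profile & \cite{CP20}\\
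a set of dimension exactly $2(n-k)$ & always keeps $k$ strategies of each player & Corollary~\ref{cor:exact}\\
\hline
\end{tabular}
\caption{MWU with a small step-size in the generic $n\times n$ games of Corollary~\ref{cor:exact}, for $2\le k<n$.}\label{fig:main}
\end{figure}

Our $\delta$ does not depend on the step-size, so the examples lie within the parameter range of the extremism theorem. The case $k=2$ shows that its conclusion can fail on a set of codimension two. The case $k=n-1$ shows that convergence to the boundary can happen in the weakest possible way, with neither player ever having two small probabilities at once. Moderate trajectories have measure zero in these games, so they limit what can be guaranteed and do not describe typical play.

Section~\ref{sect:prelim} gives the background and Section~\ref{sect:results} the formal statements. The construction occupies Sections~\ref{sect:exchange}--\ref{sect:proof}, and the upper bound is in Section~\ref{sect:upper}. The remaining proofs are in the appendices.

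\parabold{Moderation (Sections~\ref{sect:exchange}--\ref{sect:proof}).}
In Rock-Paper-Scissors, suppose that Player 1 is near $\frac23\text{Rock}+\frac13\text{Scissors}$ and Player 2 is near $\frac13\text{Paper}+\frac23\text{Rock}$. This is the equilibrium of a $2\times2$ subgame. Paper is profitable for Player 1, so it grows and displaces her Rock. From a well-chosen starting point, play then lands near the equilibrium of the new subgame. Six such exchanges close a cycle. We show that one starting point can make infinitely many landings, and that the same can be done with $k\times k$ subgames of a larger game.

There are two difficulties. First, each subgame equilibrium repels, so we control the landings backward in time. Backward MWU is a proximal point method, whose convergence argument is classical~\cite{Eck93}. Second, the $2(n-k)$ unused strategies must return in the right order forever. Their timing follows a linear recurrence, which we show is neutrally stable. Every exchange perturbs this recurrence, and the perturbations are never damped. We prove that for small step-sizes they are nearly periodic, so that their accumulated effect stays small relative to the growing time between exchanges.

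\parabold{Related Cycles.}
The closest earlier construction concerns continuous-time fictitious play in $3\times3$ games. Sparrow, van Strien and Harris~\cite{SSH08,SS11} study a hexagonal orbit along which both players are indifferent between two strategies, and they credit a similar orbit to unpublished work of Berger. Van Strien~\cite{vS11} shows that zero-sum fictitious play induces a piecewise-linear Hamiltonian flow. Our model in Section~\ref{sect:linear} is such a flow, and for $n=3$ its periodic orbit is a hexagon of this kind. For replicator dynamics, cycles among \emph{pure} profiles and their piecewise-linear return maps are studied in~\cite{AC10,ADP20}. These continuous-time results do not yield trajectories of MWU, whose discretization makes each mixed equilibrium on the cycle exponentially repelling within its face.

\section{Preliminary}\label{sect:prelim}

\subsection{Games and Rest Points}

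The players have disjoint strategy sets $S_1,S_2$ of sizes $n,m$, and the game is $(\bbA,-\bbA)$ with $\bbA\in[-1,1]^{n\times m}$. We write a mixed profile as a single vector $w\in\Delta:=\Delta^n\times\Delta^m$. With the skew-symmetric matrix
\[
\bbQ=\begin{bmatrix}0&\bbA\\-\bbA^{\mathsf T}&0\end{bmatrix},
\]
strategy $s$ earns $(\bbQ w)_s$. We identify a subgame with its set of strategies $W\subset S_1\cup S_2$. A vector is \emph{flat on $W$} if it is constant on $W\cap S_1$ and constant on $W\cap S_2$. It is \emph{balanced} if it sums to zero over each of $S_1$ and $S_2$.

\begin{definition}
A $k\times k$ subgame $W$ is \emph{non-degenerate} if there is no balanced vector $N\neq0$ supported on $W$ with $\bbQ N$ flat on $W$.
\end{definition}

Degeneracy is the vanishing of a non-zero polynomial in $\bbA$. Assumption (A) says that all $2\times2$ subgames are non-degenerate.

A profile $\pi$ is a \emph{rest point} if $\bbQ\pi$ is flat on the support of $\pi$. A non-degenerate subgame is the support of at most one rest point. The \emph{excess payoff} $g^\pi_s$ is $(\bbQ\pi)_s$ minus the payoff at $\pi$ of the owner of $s$, so it vanishes on the support. Since the payoffs of the two players cancel,
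\begin{equation}\label{eq:excess}
\ip{\bbQ\pi}{N}=\ip{g^\pi}{N}\qquad\text{whenever $N$ has equal sums over $S_1$ and $S_2$.}
\end{equation}

\subsection{MWU and Its Potential Functions}

For $z\in\rr^{n+m}$, let $L(z)=\ln\sum_{s\in S_1}e^{z_s}+\ln\sum_{s\in S_2}e^{z_s}$. The profile played at $z$ is $w=\tG(z):=\nabla L(z)$, and MWU with step-size $\ep$ is
\[
z^{t+1}=\Phi(z^t),\qquad \Phi(z):=z+\ep\,\bbQ\,\tG(z).
\]
The induced update of $w$ extends continuously to $\Delta$, and its fixed points are the rest points. Adding a flat vector to $z$ does not change $w$. The quotient by flat vectors is the \emph{reduced dual space}~\cite{EA83}, which $\tG$ maps diffeomorphically onto $\interior(\Delta)$. Hausdorff dimension, written $\dim$, can therefore be computed in either space.

The Hessian $\nabla^2L(z)$ is a polynomial $\Sig(w)$ in $w$. The form $\xi^{\mathsf T}\Sig(w)\xi$ is the sum of the variances of $\xi$ under the two mixed strategies. The Jacobian of $\Phi$ is $\bbJ(w)=\mathbf I+\ep\bbQ\Sig(w)$. The eigenvalues of $\bbQ\Sig$ are those of the skew-symmetric matrix $\Sig^{1/2}\bbQ\Sig^{1/2}$, so all eigenvalues of $\bbJ(w)$ have real part $1$.

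\begin{lemma}\label{lem:diffeo}
For every $\ep\ge0$, $\Phi$ is a diffeomorphism, and $\Phi^{-1}(z)$ is continuous in $(\ep,z)$.
\end{lemma}
\begin{proof}
If $\Phi(z)=\Phi(z')$, then $\ip{z-z'}{w-w'}=-\ep\ip{\bbQ(w-w')}{w-w'}=0$. The left side equals $\sum_s(w_s-w'_s)\ln(w_s/w'_s)$, so $w=w'$ and hence $z=z'$. A bounded continuous perturbation of the identity is onto, by Brouwer's theorem. The rest follows from the implicit function theorem, as $\bbJ$ is invertible.
\end{proof}

Define
\[
\ell(w):=\ln\sum_{s\in S_1}w_se^{\ep(\bbQ w)_s}+\ln\sum_{s\in S_2}w_se^{\ep(\bbQ w)_s}.
\]
By Jensen's inequality, $\ell\ge0$, with equality exactly at rest points. Also $\ell=\ep^2V/2+O(\ep^3)$, where $V(w):=(\bbQ w)^{\mathsf T}\Sig(w)\bbQ w$ vanishes exactly at rest points. For a profile $\pi$ with entropy $\Ent(\pi)=-\sum_s\pi_s\ln\pi_s$, the Kullback--Leibler divergence is
\begin{equation}\label{eq:KL}
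K_\pi:=\sum_s\pi_s\ln(\pi_s/w_s)=L(z)-\ip{\pi}{z}-\Ent(\pi).
\end{equation}
We regard it as a function of $w$ or of $z$; it is convex in $z$. Direct substitution gives
\begin{equation}\label{eq:step}
L(\Phi(z))-L(z)=\ell(w),\qquad K_\pi(\Phi(z))-K_\pi(z)=\ell(w)+\ep\ip{\bbQ\pi}{w}.
\end{equation}

\section{Moderation of MWU in Zero-Sum Games}\label{sect:results}

\begin{definition}
A profile is \emph{$(k,\delta)$-moderate} if each player has at least $k$ strategies of probability at least $\delta$. The set $\Mod_{k,\delta}$ consists of the starting points in $\interior(\Delta)$ from which MWU is $(k,\delta)$-moderate in every round $t\ge0$.
\end{definition}

The \emph{ring game} $\bbR_n$ has as strategies the integers modulo $2n$. Player 1 owns the odd ones, Player 2 owns the even ones, and
\[
(\bbQ w)_s=w_{s-1}-w_{s+1}.
\]
Each strategy beats its predecessor, loses to its successor and ties with the others. Thus $\bbR_3$ is Rock-Paper-Scissors. The following is our main theorem.

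\begin{theorem}\label{thm:main}
For each $n\ge3$ there is a neighbourhood $\calN$ of $\bbR_n$ in $[-1,1]^{n\times n}$ with the following property. Every $\bbA\in\calN$ has a unique Nash equilibrium, which is fully mixed, and there are $\delta_0,\ep_0>0$ depending only on $\bbA$ such that
\[
\dim\Mod_{k,\delta}\ \ge\ 2(n-k)\qquad\text{for all }\ 2\le k\le n-1,\quad 0<\delta\le\delta_0,\quad 0<\ep\le\ep_0.
\]
For $k=n-1$, the bound holds for all $0<\ep\le1$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $2\le k\le\min\{n,m\}$. Consider an $n\times m$ zero-sum game in which every rest point that uses at least $k$ strategies of each player has a non-degenerate $k\times k$ subgame in its support. Then $\dim\Mod_{k,\delta}\le n+m-2k$ for all $\ep,\delta>0$.
\end{theorem}

\begin{corollary}\label{cor:exact}
An open dense subset of $\calN$ consists of games that satisfy (A) and (B) and have $\dim\Mod_{k,\delta}=2(n-k)$ for all $k,\delta,\ep$ covered by Theorem~\ref{thm:main}. In Rock-Paper-Scissors, $\dim\Mod_{2,\delta}=2$ for all $0<\delta\le\delta_0$ and $0<\ep\le1$.
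\end{corollary}
\begin{proof}
Take the games that satisfy (B) and whose square subgames are all non-degenerate. In Rock-Paper-Scissors, a $2\times2$ subgame is degenerate only if both players have the same pair of moves. One move then dominates the other, so this subgame is not the support of a rest point. Every larger support contains a non-degenerate $2\times2$ subgame.
\end{proof}

The next corollary addresses two further statements of~\cite{CP20}. The first is that extremism arises from points arbitrarily close to the equilibrium. The second is the escape time in their Lemma 6, which grows like $\ep^{-2}\ln(1/v)$ as the volume $v$ of the initial set tends to zero. This growth is necessary even for sets that stay away from the equilibrium.

\begin{corollary}\label{cor:more}
Fix $\bbA,k,\delta,\ep$ covered by Theorem~\ref{thm:main}. There are $\delta',C>0$, depending on these data, such that:
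\begin{enumerate}
\item every neighbourhood of the equilibrium meets $\Mod_{k,\delta'}$ in a set of dimension at least $2(n-k)$;
\item every dual ball of radius $r$ centred in $\Mod_{k,\delta}$ stays $(k,\delta/2)$-moderate for at least $\ep^{-2}\ln(1/r)-C$ rounds.
\end{enumerate}
\end{corollary}

\section{Exchanging One Strategy for Another}\label{sect:exchange}

In this section $0<\ep\le1$, and $L,\tG,\Phi,\ell$ refer to a game with a set $U$ of $2k+1$ strategies. Two of them, $a$ and $b$, have the same owner. We assume that $W=U\setminus\{b\}$ and $W'=U\setminus\{a\}$ are non-degenerate $k\times k$ subgames, that they are the supports of rest points $\pi$ and $\pi'$, and that $g:=g^\pi_b>0$. Put $g':=-g^{\pi'}_a$. By \eqref{eq:excess} and skew-symmetry,
\[
c:=\ip{\bbQ\pi}{\pi'}=g\pi'_b=g'\pi_a,
\]
so $c,g'>0$. We study trajectories that travel from $\pi$ to $\pi'$.

Write $K=K_\pi$ and $K'=K_{\pi'}$. Define the \emph{clock} $\theta(z):=\sum_s(\pi'_s-\pi_s)z_s$, summing over the strategies of the owner of $a$ and $b$. Both $\pi$ and $\pi'$ make her opponent indifferent among his $k$ strategies. Hence $\theta(\bbQ w)$ is the same for all profiles $w$: it is her payoff at $\pi'$ minus her payoff at $\pi$, which equals $c$. Together with \eqref{eq:step}, this shows that one round changes
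\begin{equation}\label{eq:three}
\theta\ \text{ by }\ \ep c,\qquad K\ \text{ by }\ \ell(w)+\ep gw_b,\qquad K'\ \text{ by }\ \ell(w)-\ep g'w_a.
\end{equation}
We may replace $z_s$ by $\ln w_s$ in $\theta$. So no rest point has support $U$, and for each constant $B$,
\begin{equation}\label{eq:clock}
\begin{aligned}
K'\le B\ &\Longrightarrow\ w_s=\Omega(1)\text{ on }W'\ \text{ and }\ w_a=\Theta(e^{-\theta/\pi_a}),\\
K\le B\ &\Longrightarrow\ w_s=\Omega(1)\text{ on }W\ \text{ and }\ w_b=\Theta(e^{\theta/\pi'_b}).
\end{aligned}
\end{equation}

Later, strategies outside $U$ will perturb the dynamics. We therefore consider arbitrary sequences $z^{T_0},\dots,z^{T_1}$, and call $r:=\sum_t\|z^{t+1}-\Phi(z^t)\|_\infty$ the \emph{error} of the sequence. The functions $L,K,K',\theta$ are $4$-Lipschitz in this norm. So \eqref{eq:step} and \eqref{eq:three}, summed over any interval of rounds, hold up to $4r$.

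\begin{lemma}\label{lem:corridor}
There are $\theta_0,C,\kappa,\delta_1>0$, independent of $\ep$, with the following property. Suppose $r\le1/16$, $K'(z^{T_1})\le1/4$ and $\theta(z^{T_1})>\theta_0$. Let $t^*$ be the last round with $\theta\le\theta_0$, or $T_0$ if there is none.
\begin{enumerate}
\item[(a)] For $t\ge t^*$, we have $w^t_s\ge\delta_1$ on $W'$, $w_a^t\le Ce^{-\kappa\ep(t-t^*)}$, and $K'(z^t)\le K'(z^{T_1})+4r+Ce^{-\kappa\ep(t-t^*)}$.
\item[(b)] If $\theta(z^{t^*})\le\theta_0$, then for $t\le t^*$ we have $w^t_s\ge\delta_1$ on $W$, $w_b^t\le Ce^{-\kappa\ep(t^*-t)}$, and $K(z^t)\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\kappa=\min\{g,g'\}$. For $j>t^*$ we have $\theta(z^j)\ge\theta_0+\ep c(j-t^*-1)-1$. We show by backward induction that $K'(z^t)\le1$ for $t\ge t^*$. If this holds in all rounds $j>t$, then \eqref{eq:clock} gives
\[
w^j_a\le C_1e^{-\theta_0/\pi_a}e^{-\kappa\ep(j-t^*)}
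\]
in those rounds. A probability changes by a bounded factor in one round, so a suitable $C_1$ also covers $j=t$. Summing \eqref{eq:three},
\[
K'(z^t)\le K'(z^{T_1})+4r+\ep g'\sum_{j\ge t}w_a^j\le K'(z^{T_1})+4r+C_2e^{-\theta_0/\pi_a}e^{-\kappa\ep(t-t^*)}.
\]
Here $C_1,C_2$ depend on neither $\theta_0$ nor $\ep$. Choosing $\theta_0$ with $C_2e^{-\theta_0/\pi_a}\le1/2$ closes the induction and proves (a).

In case (b), $\theta(z^{t^*})\le\theta_0$ and $K'(z^{t^*})\le1$. By \eqref{eq:clock}, all entries of $w^{t^*}$ are bounded below, so $K(z^{t^*})$ is bounded. By \eqref{eq:three}, for $t\le t^*$ we have $K(z^t)\le K(z^{t^*})+1$ and $\theta(z^t)\le\theta_0-\ep c(t^*-t)+1$. Now apply \eqref{eq:clock}.
\end{proof}

A \emph{connection} is an exact trajectory $(z^t)_{t\in\mathbb Z}$ with $K'(z^t)\to0$ as $t\to+\infty$. Its \emph{gain} is $\sum_t\ell(w^t)$. Let $G^-$ and $G^+$ be the infimum and the supremum of the gains of all connections with step-size $\ep$. Letting $T_1\to\infty$ shows that Lemma~\ref{lem:corridor} applies to connections, with $K'(z^{T_1})+4r$ replaced by $0$.

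\begin{lemma}\label{lem:landing}
Fix $\ep$. Connections exist, each has $K(z^t)\to0$ as $t\to-\infty$, and $0<G^-\le G^+<\infty$. For every $\eta>0$ and every sufficiently small $\rho>0$, there is $\Lambda$ such that any sequence with
\[
r\le1/\Lambda,\qquad K'(z^{T_1})\le2\rho,\qquad\theta(z^{T_0})\le-\Lambda,\qquad\theta(z^{T_1})\ge\Lambda
\]
satisfies $K(z^{T_0}),K(z^{T_0+1})\le\rho$ and $G^--\eta\le\sum_{T_0\le t<T_1}\ell(w^t)\le G^++\eta$.
\end{lemma}
\begin{proof}
The set $\{w:K\le C\}$ is compact, and its only rest point is $\pi$. So $\ell$ has a positive lower bound on $\{\rho/2\le K\le C\}$. By \eqref{eq:three}, $\sum_{t<t^*}\ell(w^t)\le C+1$. Hence the number of rounds $t<t^*$ with $K>\rho/2$ is bounded in terms of $\rho$ and $\ep$. Since $t^*-T_0\to\infty$ with $\Lambda$, some round after $T_0$ has $K\le\rho/2$, and all earlier rounds have $K\le\rho/2+4r\le\rho$. The same argument shows that $K\to0$ backward along a connection.

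Next take any family of sequences as in the statement, with $\rho\to0$ and $\Lambda\to\infty$. Such families exist: run $\Phi$ backward from interior profiles tending to $\pi'$. Shift time so that $t^*=0$. All entries of $w^0$ are at least $\delta_1$. So a subfamily converges round by round, modulo flat vectors, to an exact trajectory. By Lemma~\ref{lem:corridor}(a), the limit is a connection. For $T\ge0$, \eqref{eq:three} gives
\[
\sum_{t\ge T}\ell(w^t)\le2\rho+4r+O(e^{-\kappa\ep T}),\qquad\sum_{t<-T}\ell(w^t)\le K(z^{-T})+4r.
\]
Both bounds vanish if we first pass to the limit and then let $T\to\infty$. Thus the sums of $\ell$ converge to the gain of the limit, which proves the two-sided estimate.

Finally, the same bounds with $T=0$ show that $G^+<\infty$. Also $G^-\ge\min\{\ell(w):w_s\ge\delta_1\text{ on }U\}>0$.
\end{proof}

Different connections may have different gains, since their clocks take different values modulo $\ep c$. We need the difference to be small \emph{relative} to the gain, which may itself tend to zero with $\ep$. The proof is in Appendix~\ref{app:gain}.

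\begin{lemma}\label{lem:gain}
$G^+/G^-\to1$ as $\ep\to0$.
\end{lemma}

\section{Piecewise-Linear Analogue of MWU}\label{sect:linear}

Fix $2\le k<n$ and put $D:=2(n-k)$. For $i\in\mathbb Z$, define, modulo $2n$,
\[
W_i=\{i+1,\dots,i+2k\},\qquad U_i=W_i\cup W_{i+1},\qquad a_i=i+1,\qquad b_i=i+2k+1.
\]
We call $W_i$ a \emph{window}. The two propositions of this section are proved in Appendix~\ref{app:ring}.

\begin{proposition}\label{prop:windows}
For all $\bbA$ near $\bbR_n$, the whole game and all windows are non-degenerate. The unique Nash equilibrium $\pi^*$ is fully mixed. Each $W_i$ is the support of a rest point $\pi_i$, whose excess payoffs $g^i$ satisfy $g^i_{b_i}>0$.
\end{proposition}

Section~\ref{sect:exchange} therefore applies to each subgame $U_i$.

\subsection{Cumulative Play}

Let $X$ be the space of vectors $N\in\rr^{2n}$ with equal sums over $S_1$ and $S_2$. We call this sum the \emph{time} of $N$. A \emph{path} is a curve $N(\tau)\in X$, with $N(\tau)$ of time $\tau$, such that
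\[
N((t+\lambda)\ep)=N(t\ep)+\lambda\ep\,\tG(\bbQ N(t\ep))\qquad(t\in\mathbb Z,\ 0\le\lambda\le1).
\]
Then $\bbQ N(t\ep)$ is a trajectory of MWU. By Lemma~\ref{lem:diffeo}, applied with step-sizes $\lambda\ep$, exactly one path passes through each point of $X$, and it depends continuously on that point. By non-degeneracy, $N\mapsto\bbQ N$ is a linear bijection from the vectors of time $0$ onto the reduced dual space.

For $N\in X$, let $u_i(N)$ be the restriction of $\bbQ N$ to $W_i$, modulo flat vectors. Let $\nu_i(N)\in\rr^D$ be the restriction of $N$ to the complement of $W_i$. We call it the \emph{label} of $N$. If $u_i(N)$, $\nu_i(N)$ and the time all vanish, then $N=0$ by non-degeneracy. Counting dimensions, these three form a linear coordinate system on $X$.

\subsection{Lines and Junctions}

The points with $u_i=0$ and a given label $\nu$ form a \emph{line of $W_i$}. Parametrized by time, it has velocity $\pi_i$. On this line, the \emph{deficit} of a strategy $s$ is $(\bbQ N)_{s'}-(\bbQ N)_s$, where $s'\in W_i$ has the same owner as $s$. The deficit changes at rate $-g^i_s$.

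The line has exactly one point at which the deficit of $b_i$ is zero. We call it the \emph{junction} $J_i(\nu)$. There $\bbQ N$ is flat on $U_i$, so the junction also lies on a line of $W_{i+1}$, whose label we denote by $M_i\nu$. Since $g^{i+1}_{a_i}\neq0$, the construction can be reversed. Thus $M_i$ is a linear bijection, and it leaves the entries outside $U_i$ unchanged.

Define the \emph{energy} of a label by $h_i(\nu):=-\ip{g^i}{\nu}$. By \eqref{eq:excess},
\begin{equation}\label{eq:energy}
h_i(\nu_i(N))=\ip{\pi_i}{\bbQ N}\qquad\text{for all }N\in X.
\end{equation}
Evaluating this at a junction gives $h_{i+1}(M_i\nu)=h_i(\nu)$.

Adding a multiple of $\pi^*$ to $N$ shifts its time, but changes no deficit and no energy. We write $\nu\equiv\nu'$ if two labels differ by a multiple of $\nu_i(\pi^*)$. Let $Y_i$ be $\ker h_i$ modulo $\equiv$, a space of dimension $D-2$. Then $M_i$ induces a map $Y_i\to Y_{i+1}$.

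\begin{proposition}\label{prop:cycle}
For all $\bbA$ near $\bbR_n$, the following hold.
\begin{enumerate}
\item On $Y_0$, the map $M:=M_{2n-1}\cdots M_0$ has $D-2$ distinct non-real eigenvalues of modulus $1$.
\item There are labels $\hat\nu_i$ of energy $1$ with $M_i\hat\nu_i=\hat\nu_{i+1}$ and $\hat\nu_{i+2n}\equiv\hat\nu_i$. The times of the junctions $J_i(\hat\nu_i)$ increase strictly with $i$, and at $J_i(\hat\nu_i)$ every strategy outside $U_i$ has positive deficit.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}}\label{sect:proof}

Let $\calN$ be an open neighbourhood on which Propositions~\ref{prop:windows} and~\ref{prop:cycle} hold for all $k$. Fix $\bbA\in\calN$ and $k$. Shift time so that $0$ is halfway between the junctions $J_{-1}(\hat\nu_{-1})$ and $J_0(\hat\nu_0)$. Let $\delta_0$ be half the least value of $\delta_1$ in Lemma~\ref{lem:corridor}, over all $U_i$ and all $k$.

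We will choose small constants $\beta,\eta,\ep_0$ in this order, then fix $\ep$, then choose a small $\rho$ and finally a large $H$. The notations $O(1)$ and $o(1)$ refer to $H\to\infty$. They may depend on the earlier constants, but they are uniform in $i$ and in all other choices.

Fix any label $\nu_0$ with $\|\nu_0-H\hat\nu_0\|\le1$. We will find a moderate path that has label $\nu_0$ at time $0$.

\parabold{Step 1. Perturbed labels stay near the periodic ones.}
Let $G_i^\pm$ be the extreme gains for $U_i$, and let $0<\eta\le1/2$. Let $\calE_i$ be the set of labels $e$ for $W_{i+1}$ such that $|e_s|\le\eta G_i^-$ for all $s\notin U_i$, and
\[
(1-\eta)G_i^-\ \le\ h_{i+1}(e)-\Ent(\pi_i)+\Ent(\pi_{i+1})\ \le\ G_i^++\eta G_i^-.
\]
The one remaining entry $e_{a_i}$ has a non-zero coefficient in $h_{i+1}$. So $\calE_i$ is non-empty, compact and convex. It has period $2n$ in $i$. Given any $e_i\in\calE_i$ for $i\ge0$, define
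\[
\nu_{i+1}=M_i\nu_i+e_i,\qquad H_i=h_i(\nu_i).
\]
The entropies telescope, so
\begin{equation}\label{eq:growth}
H_i\ge H-O(1)+\tfrac12\sum_{j<i}G_j^-.
\end{equation}

We claim that, given $\beta>0$, we can choose $\eta,\ep_0$ and then $H$ so that $\nu_i/H_i$ is within $\beta$ of $\hat\nu_i$, modulo $\equiv$, for all $i$. Let $\zeta_i\in Y_i$ be the class of $\nu_i-H_i\hat\nu_i$. If $k=n-1$, then $Y_i=0$, and the claim holds for every $\ep\le1$. In general,
\[
\zeta_{i+1}=M_i\zeta_i+\big[e_i-h_{i+1}(e_i)\hat\nu_{i+1}\big],
\]
where the bracket is a linear function of $e_i$ that is periodic in $i$. By Proposition~\ref{prop:cycle}(1), all products of consecutive maps $M_j$ are uniformly bounded on the spaces $Y_j$. So are the sums $\mathbf I+M+\dots+M^{q-1}=(M^q-\mathbf I)(M-\mathbf I)^{-1}$.

Write $e_j=\bar e_j+(e_j-\bar e_j)$ for a fixed periodic choice $\bar e_j\in\calE_j$. By the bound on the sums, the periodic part contributes $O(1)$ to $\zeta_i$. By Lemma~\ref{lem:gain}, we can choose $\ep_0$ so that $G_j^+\le(1+\eta)G_j^-$ for $\ep\le\ep_0$. The diameter of $\calE_j$ is then at most a constant times $\eta G_j^-$. Hence
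\[
\|\zeta_i\|\le O(1)+C\eta\sum_{j<i}G_j^-,
\]
with $C$ depending only on $\bbA$. By \eqref{eq:growth}, $\|\zeta_i\|/H_i\le2C\eta+o(1)$, which proves the claim.

\parabold{Step 2. A reference curve for each exchange.}
Let $J_i:=J_i(M_i^{-1}\nu_{i+1})$, and let $\sigma_i$ be its time. Put $\tau_0=0$, and $\tau_i=(\sigma_{i-1}+\sigma_i)/2$ for $i\ge1$. Let $P_i(\tau)$ follow the line of $W_i$ through $J_i$ until time $\sigma_i$, and the line of $W_{i+1}$ through $J_i$ afterwards. The second line has label $\nu_{i+1}$.

For $\beta$ small and $H$ large, there is a constant $c_1>0$ such that
\begin{equation}\label{eq:margin}
\begin{gathered}
\sigma_i-\tau_i\ \text{ and }\ \tau_{i+1}-\sigma_i\ \text{ lie in }[c_1H_i,\,H_i/c_1],\\
\text{every $s\notin U_i$ has deficit at least $c_1H_i$ at $P_i(\tau)$, for }\tau_i-1\le\tau\le\tau_{i+1}.
\end{gathered}
\end{equation}
Indeed, for the labels $\hat\nu_i$ these time differences and deficits are positive by Proposition~\ref{prop:cycle}(2), because deficits are affine between junctions. It suffices to check the deficits at the junction and the two midpoints. Up to $O(1)$, all these quantities are linear functions of $\nu_i$ that are invariant under $\equiv$ and periodic in $i$. So \eqref{eq:margin} follows from Step 1.

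\parabold{Step 3. Running one exchange backward.}
Choose $\rho\le1/8$ so small that, for each $i$, we have $8\rho\le\eta G_i^-$ and Lemma~\ref{lem:landing} applies to $U_i$ with $\eta G_i^-/2$ in place of $\eta$. Let $\calB_i$ be the compact convex set of values of $u_i$ at which $K_{\pi_i}\le\rho$ in the subgame $W_i$.

\smallskip
\noindent\emph{Claim.} Let $N(\cdot)$ be a path that, at time $\tau_{i+1}$, has label $\nu_{i+1}$ and $u_{i+1}\in\calB_{i+1}$. If $H$ is large, then all its rounds in $[\tau_i,\tau_{i+1}]$ are $(k,\delta_0)$-moderate, and
\begin{equation}\label{eq:output}
\tilde u_i:=u_i(N(\tau_i))\in\calB_i,\qquad\tilde e_i:=\nu_{i+1}-M_i\,\nu_i(N(\tau_i))\in\calE_i.
\end{equation}

Let $T_0=\lfloor\tau_i/\ep\rfloor$, $T_1=\lfloor\tau_{i+1}/\ep\rfloor$ and $N^t=N(t\ep)$. Let $z^t$ be the restriction of $\bbQ N^t$ to $U_i$. We use the notation of Section~\ref{sect:exchange} for this subgame.

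We have $N^{T_1}=P_i(\tau_{i+1})+O(1)$. By \eqref{eq:margin}, all strategies outside $W_{i+1}$ have probability $o(1)$ there. This includes $a_i$, whose deficit on the line of $W_{i+1}$ is $g'(\tau-\sigma_i)$. Applying \eqref{eq:three} to the last, partial step gives $K'(z^{T_1})\le\rho+o(1)\le2\rho$. The clock is zero at $J_i$ and runs at rate $c$ along $P_i$, so $\theta(z^{T_1})\to\infty$.

We show by backward induction that, for $T_0\le t\le T_1$,
\begin{equation}\label{eq:outside}
\text{every strategy outside $U_i$ has probability at most $e^{-c_1H_i/2}$ in round $t$.}
\end{equation}
This holds at $T_1$. Suppose it holds in all rounds after $T$. Then it holds in round $T$ up to a factor $e^2$. So $z^T,\dots,z^{T_1}$ has error $O(H_ie^{-c_1H_i/2})=o(1)$, and the entries of $N$ outside $U_i$ change by $o(1)$ in total. Apply Lemma~\ref{lem:corridor} to this sequence.
\begin{itemize}
\item For $t\ge t^*$, part (a) shows that $u_{i+1}(N^t)$ is bounded and that the entry $N_{a_i}$ changes by $O(1)$ in total. So $N^t$ is within $O(1)$ of the line of $W_{i+1}$ through $J_i$. The lower bound on the probabilities in $W_{i+1}$ bounds the deficit of $a_i$ from below, so $\ep t\ge\sigma_i-O(1)$.
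\item If part (b) applies, then the deficit of $a_i$ at $t^*$ is also bounded above, so $N^{t^*}=J_i+O(1)$. For $t\le t^*$, part (b) shows that $u_i(N^t)$ is bounded and that $N_{b_i}$ changes by $O(1)$ in total. So $N^t$ is within $O(1)$ of the line of $W_i$ through $J_i$.
\end{itemize}
Therefore $N^t=P_i(\ep t)+O(1)$ for $T\le t\le T_1$, with a constant that does not depend on $T$. By \eqref{eq:margin}, the probabilities outside $U_i$ in round $T$ are at most $e^{-c_1H_i+O(1)}$. This closes the induction.

By \eqref{eq:outside}, the true probabilities on $U_i$ are at least half of those in the subgame. Moderation now follows from Lemma~\ref{lem:corridor}. Moreover $\theta(z^{T_0})\to-\infty$, so Lemma~\ref{lem:landing} applies. By convexity, $K\le\rho$ at time $\tau_i$. Deleting $b_i$ only lowers $K$, so $\tilde u_i\in\calB_i$.

The entries of $\tilde e_i$ outside $U_i$ are the increments of $N$ over $[\tau_i,\tau_{i+1}]$, which are $o(1)$. The two partial steps change the respective labels by $o(1)$. So \eqref{eq:energy}, \eqref{eq:KL} and \eqref{eq:step} give
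\begin{align*}
h_{i+1}(\tilde e_i)&=\ip{\pi_{i+1}}{z^{T_1}}-\ip{\pi_i}{z^{T_0}}+o(1)\\
&=\sum_{T_0\le t<T_1}\ell(w^t)-K'(z^{T_1})+K(z^{T_0})+\Ent(\pi_i)-\Ent(\pi_{i+1})+o(1).
\end{align*}
The sum is within $\eta G_i^-/2$ of $[G_i^-,G_i^+]$, and the two divergences differ by at most $2\rho\le\eta G_i^-/4$. Thus $\tilde e_i\in\calE_i$, and the claim is proved.

\parabold{Step 4. Joining the exchanges.}
Take a sequence $(u_i,e_i)_{i\ge0}$ in $\prod_{i\ge0}(\calB_i\times\calE_i)$. It determines the labels $\nu_i$, the times $\tau_i$, and the points $N_i\in X$ with coordinates $(u_i,\nu_i,\tau_i)$. Applying \eqref{eq:output} to the path through each $N_{i+1}$ gives a new sequence $(\tilde u_i,\tilde e_i)_{i\ge0}$ in the same product.

Each output coordinate is a continuous function of finitely many input coordinates. The product is compact and convex, so the Schauder--Tychonoff theorem gives a fixed point. At the fixed point, consider the path through $N_{i+1}$ at time $\tau_i$. Its first coordinate is $\tilde u_i=u_i$. Its label is $\nu_i$, because $\tilde e_i=e_i$ and $M_i$ is injective. So this path passes through $N_i$.

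Hence one path passes through all the points $N_i$. Since $\tau_0=0$ and $\tau_i\to\infty$, it is $(k,\delta_0)$-moderate in every round $t\ge0$.

The label at time $0$ is a linear function of the starting point in the reduced dual space. We have shown that its values on $\Mod_{k,\delta_0}$ cover a ball in $\rr^D$. Linear maps do not increase Hausdorff dimension, so $\dim\Mod_{k,\delta}\ge D$ for all $\delta\le\delta_0$.\qed

\section{Dimension Analysis of Moderate Trajectories}\label{sect:upper}

The unavoidability argument of~\cite{CP20} compares exponential expansion of volume with linear growth of the dual variables. We make the same comparison for $s$-dimensional measure, using the covering method of Douady and Oesterl\'e~\cite{DO80}. We need the following ergodic theorem.

\begin{theorem}[\cite{Sch98,SS00}]\label{thm:ergodic}
Let $f$ be a continuous self-map of a compact metric space. Let $\psi_1,\psi_2,\dots$ be continuous real functions with $\psi_{T+T'}\le\psi_T+\psi_{T'}\circ f^T$. If $\lim_T\frac1T\int\psi_T\,d\mu\le\lambda$ for every ergodic invariant probability measure $\mu$, then $\limsup_T\frac1T\max\psi_T\le\lambda$.
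\end{theorem}

\begin{lemma}\label{lem:ergodic}
In a zero-sum game, every ergodic invariant probability measure of MWU on $\Delta$ is a point mass at a rest point.
\end{lemma}
\begin{proof}
MWU preserves supports, so the measure lives on the profiles with one support $W$. Let $\pi$ be an equilibrium of the subgame $W$ with all payoffs negated, so that $\ip{\bbQ\pi}{w}\ge0$ on these profiles. There $K_\pi$ is finite and continuous, and by \eqref{eq:step} it increases by at least $\ell$ in each round. By Poincar\'e recurrence, $\ell=0$ almost everywhere. An ergodic measure carried by fixed points is a point mass.
\end{proof}

For $w^0=w\in\Delta$, let $\bbJ_T(w)=\bbJ(w^{T-1})\cdots\bbJ(w^0)$, acting on the reduced dual space. This space has dimension $d=n+m-2$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p=n+m-2k$ and $p<s<p+1$. For a matrix with singular values $\alpha_1\ge\alpha_2\ge\cdots$, put $\varphi^s=\alpha_1\cdots\alpha_p\,\alpha_{p+1}^{s-p}$. This function is submultiplicative. Along the powers of one matrix, its growth rate is given by the same product of the moduli of the eigenvalues.

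Let $\Gamma\subset\Delta$ be the compact, forward invariant set of profiles whose trajectories are always $(k,\delta)$-moderate. At a rest point in $\Gamma$, the range of $\Sig$ consists of the balanced vectors on its support. By hypothesis, $\Sig^{1/2}\bbQ\Sig^{1/2}$ has rank at least $2k-2$. So all eigenvalues of $\bbJ^{-1}$ have modulus at most $1$, and at most $p$ of them have modulus $1$. Thus $\varphi^s(\bbJ^{-T})$ decays exponentially, at a rate that is uniform over these rest points by compactness. By Lemma~\ref{lem:ergodic} and Theorem~\ref{thm:ergodic}, $\max_\Gamma\varphi^s(\bbJ_T^{-1})\to0$.

An ellipsoid with semi-axes $\alpha_jr$ can be covered by $O_d(\alpha_1\cdots\alpha_p/\alpha_{p+1}^p)$ balls of radius $\alpha_{p+1}r$. The sum of the $s$-th powers of their radii is $O_d(\varphi^sr^s)$. For fixed $T$, the maps $\Phi^{\pm T}$ have bounded first and second derivatives. So there is $r_0>0$ such that $\Phi^{-T}$ maps each ball of radius $r\le r_0$ into the double of the ellipsoid given by its linearization. Fixing $T$ large, we obtain the following. If such a ball is centred in $\Phi^T(\Mod_{k,\delta})$, then its preimage under $\Phi^T$ is covered by balls with radii $r_q$ satisfying $\sum_q(2r_q)^s\le r^s/2$.

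Let $Z$ be a subset of $\Mod_{k,\delta}$ that is bounded in the dual space. The set $\Phi^{jT}(Z)$ has diameter $O(j)$, so it is covered by $O(j^d)$ balls of radius $r_0$ centred in it. Pull this cover back $j$ times. At each stage, discard the balls that miss the current image of $Z$, and recentre the others in that image by doubling their radii. We obtain a cover of $Z$ in which the $s$-th powers of the radii sum to $O(j^d2^{-j})$. Hence $\dim Z\le s$. Let $s\to p$ and take a countable union of such sets $Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:more}]
(1) The starting points built in Section~\ref{sect:proof} form a set $Z$ that is bounded in the dual space. By \eqref{eq:step}, each backward step lowers $K_{\pi^*}$ by $\ell$. So all backward iterates of $Z$ stay in a compact subset of $\interior(\Delta)$, on which all probabilities are at least some $\delta'\le\delta$. The only zero of $\ell$ there is $\pi^*$, so $\Phi^{-T}(Z)$ converges uniformly to $\pi^*$. These sets lie in $\Mod_{k,\delta'}$ and have the same dimension as $Z$.

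(2) Since $\Sig\preceq\mathrm{diag}(w)$ and the payoffs lie in $[-1,1]$, we have $\|\Sig^{1/2}\bbQ\Sig^{1/2}\|\le1$. So $\bbJ$ has spectral radius at most $e^{\ep^2/2}$. By Lemma~\ref{lem:ergodic} and Theorem~\ref{thm:ergodic}, $\|\bbJ_T\|=O(e^{\ep^2T})$ uniformly on $\Delta$. Trajectories that start within distance $r$ therefore stay within distance $O(re^{\ep^2T})$ up to round $T$. For $T\le\ep^{-2}\ln(1/r)-C$, their probabilities differ by a factor of at most $2$.
\end{proof}

\appendix

\section{Gains of Connections for Small Step-Sizes}\label{app:gain}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We work modulo flat vectors. All constants are independent of $\ep$ and of the connection.

\parabold{Step 1. A continuous-time limit.}
Interpolate a connection linearly, and parametrize it so that $\theta(z(\tau))=c\tau$. Its rounds are then $\ep$ apart, and $\dot z=\bbQ\tG(z)+O(\ep)$. Round $t^*$ occurs at a bounded value of $\tau$. So Lemma~\ref{lem:corridor} shows that $z(0)$ is bounded and that
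\begin{equation}\label{eq:tails}
K',\,w_a\le Ce^{-\kappa\tau}\quad(\tau\ge0),\qquad K\le C,\quad w_b\le Ce^{\kappa\tau}\quad(\tau\le0).
\end{equation}
By the Arzel\`a--Ascoli theorem, some sequence of connections with $\ep\to0$ converges locally uniformly to a solution $\gamma$ of $\dot\gamma=\bbQ\tG(\gamma)$. It satisfies \eqref{eq:tails} and $\theta(\gamma(\tau))=c\tau$. Fix this $\gamma$, and put $\bar w=\tG(\gamma)$ and $\Sig=\Sig(\bar w)$.

The derivative of $\bar w$ is $\Sig\bbQ\bar w$, a polynomial in $\bar w$ that vanishes at rest points. Pinsker's inequality therefore gives
\begin{equation}\label{eq:pinsker}
\|\dot\Sig\|,\ V(\bar w)\ \le\ C\min\{K(\gamma),K'(\gamma)\}^{1/2}.
\end{equation}
In particular, both are integrable on every half-line $[\tau_1,\infty)$.

\parabold{Step 2. Every connection is close to $\gamma$.}
For any connection $z$, put $\xi=z-\gamma$ and $E=(\xi^{\mathsf T}\Sig\xi)^{1/2}$. At each time, $\bar w$ is bounded below on $W$ or on $W'$, and the equation $\theta(\xi)=0$ determines the remaining entry of $\xi$. So $E$ is comparable to $\|\xi\|$, uniformly in $\tau$. We have $\dot\xi=\bbQ\Sig\xi+O(E^2+\ep)$, and $\xi^{\mathsf T}\Sig\bbQ\Sig\xi=0$ by skew-symmetry. Hence, almost everywhere,
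\[
|\dot E|\le C\big(\|\dot\Sig\|E+E^2+\ep\big).
\]
Let $R=(2/\kappa)\ln(1/\ep)$. At time $R$ both curves have $K'=O(\ep^2)$, so $E(R)=O(\ep)$. Apply Gr\"onwall's inequality backward from $R$, for as long as $E^2\le\ep$. If $-R\le\tau_1\le0$ and $\int_{\tau_1}^\infty\|\dot\Sig\|\le B$, then for $\ep$ small in terms of $B$ we obtain
\begin{equation}\label{eq:close}
\|z-\gamma\|=O_B(\ep R)\quad\text{on }[\tau_1,R].
\end{equation}

\parabold{Step 3. Computing the gain.}
Let $\tau_1\le0$ be the time of a round. We split the gain into three parts, using \eqref{eq:three}, \eqref{eq:tails} and the fact that $K\to0$ backward in time.
\begin{itemize}
\item The rounds before $\tau_1$ contribute $K(z(\tau_1))-O(e^{\kappa\tau_1})$.
\item Each round in $[\tau_1,R]$ contributes $\ep^2V(w)/2+O(\ep^3)$.
\item The rounds after $R$ contribute $O(e^{-\kappa R})=O(\ep^2)$.
\end{itemize}
Since $\frac{d}{d\tau}K(\gamma)=g\bar w_b>0$, the limit $G_0:=\lim_{\tau\to-\infty}K(\gamma(\tau))\ge0$ exists.

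\parabold{Case 1: $G_0>0$.}
Fix $\tau<0$ and take $\tau_1$ within $\ep$ of it. By \eqref{eq:close}, every gain equals $K(\gamma(\tau))+O(e^{\kappa\tau})+O_\tau(\ep R)$. Letting $\ep\to0$ and then $\tau\to-\infty$ shows that $G^-$ and $G^+$ both tend to $G_0$.

\parabold{Case 2: $G_0=0$.}
Now $K(\gamma(\tau))=g\int_{-\infty}^\tau\bar w_b=O(e^{\kappa\tau})$ for $\tau\le0$. By \eqref{eq:pinsker}, $\|\dot\Sig\|$ and $V(\bar w)$ decay exponentially in both directions. So \eqref{eq:close} holds on all of $[-R,R]$. Let $\tau_1$ be the first round in this interval. At $\gamma(\tau_1)$ we have $K=O(\ep^2)$ and $\nabla K=\bar w-\pi=O(\ep)$. The Hessian of $K$ is bounded, so $K(z(\tau_1))=O(\ep^2R^2)$. The middle part is a Riemann sum, and every gain equals
\[
\frac\ep2\int_{-\infty}^{\infty}V(\bar w(\tau))\,d\tau+O(\ep^2R^2).
\]
The integral is positive, because no rest point has support $U$. Since $\ep R^2\to0$, again $G^+/G^-\to1$.
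\end{proof}

\section{The Ring Game}\label{app:ring}

In $\bbR_n$, the shift $s\mapsto s+1$ swaps the players and preserves $\bbQ$. So all windows are alike.

\begin{proof}[Proof of Proposition~\ref{prop:windows}]
First let $\bbA=\bbR_n$. Suppose that $N$ is supported on $W_0=\{1,\dots,2k\}$ and that $\bbQ N$ is flat on $W_0$. Since $N_0=N_{2k+1}=0$, this means that
\[
N_{2j}=jN_2\quad\text{and}\quad N_{2k+1-2j}=jN_{2k-1}\qquad(1\le j\le k).
\]
If $N$ is balanced, then $N=0$. Taking instead $N_2=N_{2k-1}=v:=2/(k(k+1))$ gives the rest point $\pi_0$, at which Player 1 earns $-v$ and Player 2 earns $v$. The excess payoff of strategy $2k+j$, for $1\le j\le D$, is $v\omega_j$, where
\begin{equation}\label{eq:omega}
(\omega_1,\dots,\omega_D)=(k+1,\,-1,\,1,\,\dots,\,-1,\,1,\,-(k+1)).
\end{equation}
The middle entries are absent when $D=2$. In particular, $g^0_{b_0}=v(k+1)>0$.

If $\bbQ N$ is flat on the whole ring, then $N_{s-1}-N_{s+1}$ is constant on each parity class and sums to zero over it. So $N$ is flat, and it vanishes if it is balanced. The uniform profile is a rest point.

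Non-degeneracy is an open condition, and the rest points solve non-singular linear systems. So all these properties persist near $\bbR_n$. A fully mixed rest point $\pi^*$ is an equilibrium. By complementary slackness, every equilibrium $w$ then has $\bbQ w$ flat, so $w=\pi^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
Steps 1--3 concern $\bbA=\bbR_n$, and Step 4 treats nearby games.

\parabold{Step 1. The eigenvalues have modulus one.}
List a label for $W_i$ as $(m_1,\dots,m_D)$, where $m_j$ belongs to strategy $i+2k+j$. The map $M_i$ keeps the entries outside $U_i$ and preserves energy. So it sends $(m_1,\dots,m_D)$ to $(m_2,\dots,m_{D+1})$, where
\[
\sum_{j=1}^D\omega_j(m_{j+1}-m_j)=0.
\]
This companion matrix does not depend on $i$. Its characteristic polynomial is proportional to $(\lambda-1)\chi(\lambda)$, where $\chi(\lambda)=\sum_j\omega_j\lambda^{j-1}$. Restricting to $\ker h_i$ and passing to the quotient $Y_i$ removes the eigenvalue $1$ twice. By \eqref{eq:omega},
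\[
F(\mu):=(\mu-1)\chi(-\mu)=(k+1)\mu^D-k\mu^{D-1}+k\mu-(k+1).
\]
On the unit circle,
\[
F(e^{2\mathrm i\phi})=2\mathrm i\,e^{\mathrm iD\phi}\big[(k+1)\sin D\phi-k\sin(D-2)\phi\big].
\]
The bracket has sign $(-1)^j$ at $\phi=(j+\frac12)\pi/D$, for $j=0,\dots,D$. So $F$ has $D$ distinct roots on the unit circle, and two of them are $\pm1$. The eigenvalues of $M$ on $Y_0$ are the numbers $\mu^{2n}$, where $\mu$ ranges over the $D-2$ non-real roots.

\parabold{Step 2. They are distinct and non-real.}
Let $\mu$ be a non-real root. We show that $\mu'/\mu$ is not a root of unity for any other root $\mu'$. This gives distinctness, and the case $\mu'=\bar\mu$ shows that $\mu^{2n}$ is not real.

Suppose first that $\mu$ is an algebraic integer. Then so is $\mu^{-1}=\bar\mu$. Put $\alpha=(\mu^{D-2}-1)/(k+1)$. From $F(\mu)=0$ we get $k\alpha=(\mu^D-1)/\mu$. So $(k+1)\alpha$ and $k\alpha$ are algebraic integers, and hence so is $\alpha$. All conjugates of $\mu$ lie on the unit circle, so all conjugates of $\alpha$ have modulus at most $2/(k+1)<1$. This forces $\alpha=0$. Then $\mu^{D-2}=\mu^D=1$, so $\mu=\pm1$, a contradiction.

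Thus the splitting field of $F$ has a non-archimedean absolute value with $|\mu|>1$. The coefficients of $F$ are integers, and the two leading ones are coprime, so one of these two has absolute value $1$. By the Newton polygon, at most one root of $F$ has absolute value greater than $1$. Hence $|\mu'/\mu|<1$, whereas roots of unity have absolute value $1$.

\parabold{Step 3. The periodic labels.}
Consider the labels $(i+1,\dots,i+D)$ for $W_i$. Since $\sum_j\omega_j=0$, each is mapped to the next by $M_i$. They are periodic modulo $\equiv$, because $\pi^*$ is uniform. Their energy is
\[
-v\sum_jj\,\omega_j=v\big(k(D-1)+D/2\big)>0.
\]
Each junction is obtained from the previous one by applying the shift and adding $n\pi^*$. So consecutive junctions are $n$ units of time apart.

Strategy $a_i$ has deficit zero at junction $i$. Within one period, it lies outside $U_{i+j}$ exactly for $1\le j\le D-1$. Its deficit at junction $i+j$ is $-nv(\omega_D+\dots+\omega_{D-j+1})$, which equals $nv(k+1)$ or $nvk$ and is positive. Dividing the labels by their energy gives $\hat\nu_i$.

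\parabold{Step 4. Nearby games.}
We show that $M$ preserves a symplectic form on $Y_0$ for every game covered by Proposition~\ref{prop:windows}. Consider the skew form $\Omega(N,N')=\ip{N}{\bbQ N'}$ on $X$. By \eqref{eq:excess} and non-degeneracy of the whole game, its kernel is spanned by $\pi^*$.

The form is non-degenerate on the balanced vectors supported on $W_i$, and their orthogonal complement is $Z_i:=\{u_i=0\}$. So $Z_i/\rr\pi^*$ is a symplectic space. By \eqref{eq:energy},
\[
Y_i\cong\{N\in Z_i:\Omega(\pi_i,N)=0\}\big/\operatorname{span}\{\pi_i,\pi^*\}.
\]
This is the symplectic reduction along $\pi_i$, so $\Omega$ induces a symplectic form on $Y_i$. A class in $Y_i$ and its image in $Y_{i+1}$ are represented by the same junction. Hence $M_i$ preserves the form.

The spectrum of $M$ on $Y_0$ is therefore invariant under $\lambda\mapsto1/\bar\lambda$, and it varies continuously with $\bbA$. A simple eigenvalue cannot leave the unit circle under a small perturbation, since it would have to split in two. This proves part 1 near $\bbR_n$.

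In particular, $M-\mathbf I$ is invertible on $Y_0$. So $M$ fixes exactly one class of energy $1$ modulo $\equiv$, and this class varies continuously with $\bbA$. By periodicity, part 2 consists of finitely many strict inequalities, so it also persists.
\end{proof}

\end{document}
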